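# The Price of Nonlinearity for First-Order Autoregressive Sources with Gaussian Innovations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tian and Kostina showed that at low squared-error distortion, the Gauss–Markov source and its i.i.d. $\mathcal N(0,\sigma^2)$ innovations have the same minimum coding rate through the second-order term. We determine how far this coincidence extends to sources $U_i=f(U_{i-1})+Z_i$ with the same innovations, where $f$ is measurable and $|f(u)|\le a_0|u|+b_0$ with $a_0<1$. Unless $f$ is affine almost everywhere, the coincidence fails in the first-order term at every distortion $d\in(0,\sigma^2)$. If $f$ is also Lipschitz and has bandwidth $\tau\in(0,\infty)$, the extra rate is
$$\exp\Big(-(1+o(1))\frac{\log^2(\sigma^2/d)}{\tau^2d}\Big),\qquad d\to0 .$$
For $f(u)=au+b\tanh(cu)$ with $|a|<1$, $b\neq0$ and $c>0$, it is $\exp(-(1+o(1))\pi^2/(c^2d))$. The bounds hold at finite blocklength $n$, with an $O(\log n/n)$ remainder that is uniform in small $d$. For these two classes they identify, on a logarithmic scale, the blocklength at which the Gaussian approximation of the innovations stops describing the source.

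## I. Introduction

In fixed-length lossy compression, a block of $n$ source samples is represented by one of $M$ reproduction vectors, and the distortion may exceed $d$ with probability at most $\epsilon$. For i.i.d. $\mathcal N(0,\sigma^2)$ samples, squared error and $d<\sigma^2$, the smallest rate $\frac1n\log M$ is [3], [4]
$$\frac12\log\frac{\sigma^2}{d}+\frac{Q^{-1}(\epsilon)}{\sqrt{2n}}+O\Big(\frac{\log n}{n}\Big).\tag{1}$$

Now let these samples drive the recursion $U_i=aU_{i-1}+Z_i$ with $|a|<1$. Gray [2] found that the first term of (1) is unchanged when $d\le\sigma^2/(1+|a|)^2$. Tian and Kostina [1] computed the dispersion of this source and found that the second term is unchanged too. Later work treats unstable gains [5] and, with remainder $O(\log n/n)$, linear autoregressions whose coefficients satisfy $\sum_kk|a_k|<\infty$ [6].

The geometric converse in [1, Sec. IV-A] suggests that linearity may be inessential. It uses only that the map from innovations to source preserves volume, which is true of every recursion $U_i=f(U_{i-1})+Z_i$. Finite alphabets point the same way: a broad class of finite Markov sources meets its Shannon-type lower bound on an interval of distortions [7].

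In this paper we show that, among stable first-order recursions, the volume bound is attained only by affine ones. We then find the exact exponent of the rate penalty as $d\to0$ for all Lipschitz band-limited nonlinearities. It depends on $f$ only through its bandwidth.

Section II formulates the problem and Section III states the results. The converse in Section IV refines the volume argument by a statistical test that the source passes but most of each distortion ball fails. The achievability proof in Section V uses a codeword distribution obtained by approximate Gaussian deconvolution. Section VI lists open problems, and the appendices prove the two analytic tools.

*Notations:* Boldface letters denote vectors in $\mathbb R^n$, $[n]=\{1,\dots,n\}$, and $\mathrm j$ is the imaginary unit. Logarithms are natural, and $Q$ is the Gaussian tail function. We write $\gamma_s$ for the $\mathcal N(0,s\mathsf I)$ density in any dimension, $\gamma=\gamma_1$, and $G$ for a standard normal variable. Constants $C$ may change from line to line and never depend on $n$ or $d$.

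## II. Problem Formulation

### A. Operational definitions

The source is
$$U_i=f(U_{i-1})+Z_i,\qquad U_0=0,\tag{2}$$
with $Z_i$ i.i.d. $\mathcal N(0,\sigma^2)$. We call $f$ *stable* if it is Borel and $|f(u)|\le a_0|u|+b_0$ for some $a_0\in[0,1)$ and $b_0<\infty$.

Let $\mathcal B(\mathbf v,d)=\{\mathbf u:\|\mathbf u-\mathbf v\|^2\le nd\}$. An $(n,M,d,\epsilon)$ code is a set of $M$ such balls whose union contains $\mathbf U$ with probability at least $1-\epsilon$. Let $R_f(n,d,\epsilon)$ be the least $\frac1n\log M$ over such codes. We study the *penalty*
$$\Gamma(n,d,\epsilon)\triangleq R_f(n,d,\epsilon)-\frac12\log\frac{\sigma^2}{d}-\frac{Q^{-1}(\epsilon)}{\sqrt{2n}} .$$

### B. Analytic definitions

The *bandwidth* $\tau\in[0,\infty]$ of a stable $f$ is the least $t$ such that the distributional Fourier transform of $f$ is supported in $[-t,t]$. For example, $au+b\sin(\tau u)$ with $b\ne0$ has bandwidth $\tau$. A function with spectrum in $\{0\}$ is a polynomial, so $\tau=0$ exactly when $f$ is affine almost everywhere (a.e.).

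Dividing the source by $\sigma$ changes $(d,\tau)$ to $(d/\sigma^2,\sigma\tau)$. We therefore set $\sigma=1$ from now on, except in Sections III-A and III-B. The source density is then
$$p(\mathbf u)=\prod_{i=1}^n\gamma(u_i-f(u_{i-1})),\qquad p(\mathbf U)=(2\pi)^{-n/2}e^{-\|\mathbf Z\|^2/2}.\tag{3}$$

Given the past, with $f(U_i)=m$, the pair $(U_{i+1},U_{i+2})$ has density $p_m(x,u)=\gamma(x-m)\gamma(u-f(x))$. Let $\mathcal G_d$ be the set of densities $\nu*\gamma_d$, where $\nu$ is a probability measure on $\mathbb R^2$. Define the *mixture defect*
$$\eta(d)\triangleq\inf_{|m|\le B}\ \inf_{g\in\mathcal G_d}\|p_m-g\|_1,\qquad B\triangleq\frac{4(2+b_0)}{1-a_0}.$$
The sets $\mathcal G_d$ shrink as $d$ grows, so $\eta$ is nondecreasing.

### C. Related work

All sources (2) have the same Shannon lower bound, namely the first term of (1). Gerrish and Schultheiss [8] showed that a random vector meets this bound exactly when it has an independent additive $\mathcal N(0,d\mathsf I)$ component. That criterion concerns one fixed dimension and does not give a gap per letter. The defect $\eta$ is a quantitative version of it.

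Linder and Zamir [9] and Koch [10] proved under weak assumptions that the gap to the Shannon lower bound vanishes as $d\to0$. Kostina [11] bounded the finite blocklength gap by $O(\sqrt d)+O(\log n/n)$ for smooth memoryless sources, and proved asymptotic tightness for a class of sources with memory. The second-order results in [1], [5], [6] for sources with memory concern Gaussian processes and rely on decorrelation. We know of no earlier matching bounds on the gap for a nonlinear autoregression.

## III. Main Results

### A. The range of the coincidence

**Theorem 1.** *Let $f$ be stable and not a.e. affine, with bandwidth $\tau\in(0,\infty]$. There is a function $\Delta(d)>0$ such that for all $\epsilon\in(0,1)$, $d>0$ and $n\ge n_0$,*
$$\Gamma(n,d,\epsilon)\ge\Delta(d)-C\frac{\log n}{n},$$
*where $C$ and $n_0$ depend only on $\epsilon$. For each $t\in(0,\tau)$ and all sufficiently small $d$,*
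$$\Delta(d)\ge\exp\Big(-\frac{\log^2(\sigma^2/d)}{t^2d}\Big).$$

Thus the coincidence in [1] extends to no further stable source of the form (2), apart from translates.

**Corollary 1.** *Let $f$ be stable, $d\in(0,\sigma^2)$ and $\epsilon\in(0,1)$. The following are equivalent:*

1. $\Gamma(n,d,\epsilon)\to0$ *as $n\to\infty$;*
2. $\Gamma(n,d,\epsilon)=o(1/\sqrt n)$;
3. $f(u)=au+b$ *a.e. for some $a,b$, and $d\le\sigma^2/(1+|a|)^2$.*

*Proof.* If $f$ is a.e. affine, then $\mathbf U$ is a deterministic translate of a Gauss–Markov vector. Hence 3 implies 2 by [1, Th. 1, Cor. 1], and 2 clearly implies 1. If 1 holds, $f$ is a.e. affine by Theorem 1. The rate then converges to the Gauss–Markov rate-distortion function [1, Th. 1], which exceeds $\frac12\log(\sigma^2/d)$ when $d>\sigma^2/(1+|a|)^2$ [2]. ∎

### B. The size of the penalty

The exponent in Theorem 1 is optimal, including its constant.

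**Theorem 2.** *Consider either of the following cases.*

*(a) $f$ is stable and Lipschitz with bandwidth $\tau\in(0,\infty)$, and $\Lambda(d)\triangleq\log^2(\sigma^2/d)/(\tau^2d)$.*

*(b) $f(u)=au+b\tanh(cu)$ with $|a|<1$, $b\ne0$, $c>0$, and $\Lambda(d)\triangleq\pi^2/(c^2d)$.*

*For all $\epsilon,\delta\in(0,1)$ there are $d_0>0$, $n_0$ and $C$ such that for all $d\le d_0$ and $n\ge n_0$,*
$$e^{-(1+\delta)\Lambda(d)}-C\frac{\log n}{n}\ \le\ \Gamma(n,d,\epsilon)\ \le\ e^{-(1-\delta)\Lambda(d)}+C\frac{\log n}{n}.\tag{4}$$

Letting $n\to\infty$ shows that every limit point of $R_f(n,d,\epsilon)$ exceeds the Shannon lower bound by $e^{-(1+o(1))\Lambda(d)}$ as $d\to0$. Multiplying (4) by $\sqrt n$ gives a threshold in the blocklength.

**Corollary 2.** *In either case of Theorem 2, fix $\epsilon$ and let $n\to\infty$ and $d=d_n\to0$. Then*
$$\sqrt n\,\Gamma(n,d_n,\epsilon)\to\begin{cases}0,&\text{if }\limsup \dfrac{\log n}{\Lambda(d_n)}<2,\\[3mm] \infty,&\text{if }\liminf\dfrac{\log n}{\Lambda(d_n)}>2.\end{cases}$$

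For example, take $f(u)=au+b\sin(\tau u)$ with $|a|<1$ and $b\ne0$. The first two terms of (1) describe this source up to blocklength $\exp\big((2+o(1))\log^2(\sigma^2/d)/(\tau^2d)\big)$, and not beyond. Neither $a$ nor $b$ enters the leading exponent.

*Remark (intuition, not used in the proofs).* Gaussian noise of variance $d$ damps frequency $\xi$ by $e^{-d\xi^2/2}$. A density of moderate size on the strip $|\mathrm{Im}\,\zeta|\le y$ has a spectrum decaying like $e^{-y\xi}$. The two curves cross at height $e^{-2y^2/d}$, and the rate penalty is the square of that height. In case (b), $y$ is the distance to the nearest pole. In case (a), $|f|$ grows like $e^{\tau y}$, and the factor $e^{-f^2/2}$ in the density stays moderate until $e^{2\tau y}\approx1/d$.

### C. Technical tools

The first tool bounds the mixture defect from below.

**Theorem 3.** *(a) If $f$ is stable and $0<t<\tau$, then $\eta(d)\ge\exp\big(-\log^2(1/d)/(2t^2d)\big)$ for all sufficiently small $d$.*

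*(b) In case (b) of Theorem 2, $\eta(d)\ge\exp\big(-(1+o(1))\pi^2/(2c^2d)\big)$ as $d\to0$.*

*Proof.* Appendix B. ∎

The second tool approximates the whole source vector by a Gaussian mixture.

**Theorem 4.** *Let $f$ be Lipschitz on $\mathbb R$ and fix $\kappa\in(0,1/4)$. Let $y=y(d)>0$ be bounded away from zero, with $y=O(\log(1/d))$. Suppose that for small $d$, $f$ is holomorphic near the strip $\Sigma=\{|\mathrm{Im}\,\zeta|\le y\}$ and*
$$|f'|,\ |f''|\le d^{-1/2+\kappa}\quad\text{on }\Sigma.\tag{5}$$
*Then for each $\delta\in(0,1)$ there is $d_0>0$ such that for all $d\le d_0$ and $n\ge2$, some probability density $q$ on $\mathbb R^n$ satisfies*
$$\mathbb P\Big[\log\frac{p(\mathbf U)}{(q*\gamma_d)(\mathbf U)}>ne^{-(4-\delta)y^2/d}+\log n\Big]\le\frac2n .$$

*Proof.* Appendix C. ∎

## IV. Converse

**Theorem 5 (Converse).** *For stable $f$, $\epsilon\in(0,1)$, $d>0$ and $n\ge n_0$,*
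$$\Gamma(n,d,\epsilon)\ge\frac{\eta(d)^2}{256}-C\frac{\log n}{n},$$
*where $C$ and $n_0$ depend only on $\epsilon$.*

We follow the volume argument of [1], but measure volume only inside a test set. This is an instance of the hypothesis-testing approach of [3, Th. 8]. The new element is the test.

*Proof.* Write $\eta=\eta(d)$, $s=n\eta/16$ and $T=s^2/n=n\eta^2/256$. We first construct a set $\mathcal A\subseteq\mathbb R^n$ such that
$$\mathbb P[\mathbf U\notin\mathcal A]\le\frac3n,\qquad \mathrm{Vol}(\mathcal B(\mathbf v,d)\cap\mathcal A)\le n(2\pi ed)^{n/2}e^{-T}\quad\text{for all }\mathbf v.\tag{6}$$
The $\mathcal N(\mathbf v,d\mathsf I)$ density is at least $(2\pi ed)^{-n/2}$ on $\mathcal B(\mathbf v,d)$. So if $T<\log n$, the set $\mathcal A=\mathbb R^n$ works. Assume $T\ge\log n$.

For $|m|\le B$, the Hahn–Banach theorem gives a function bounded by $1$ that separates $p_m$ from the convex set $\mathcal G_d$ with margin $\eta$. Since $\|p_m-p_{m'}\|_1\le|m-m'|$, we can make this function piecewise constant in $m$ and keep margin $\eta/2$. Subtracting constants gives Borel functions $\psi_m$, each with range in an interval of length $2$, such that
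$$\int\psi_mp_m\ge\frac\eta2,\qquad\int\psi_mg\le0\quad\text{for all }g\in\mathcal G_d.$$
Set $\psi_m=0$ for $|m|>B$, and define
$$S(\mathbf u)=\sum_{k=1}^{\lfloor n/2\rfloor}\psi_{f(u_{2k-2})}(u_{2k-1},u_{2k}),\qquad\mathcal A=\{S\ge s\}.$$

Under $\mathcal N(\mathbf v,d\mathsf I)$, each summand has nonpositive conditional mean given the earlier coordinates. By the Azuma–Hoeffding inequality (Appendix A), $\mathcal A$ has probability at most $e^{-T}$. This gives the volume bound in (6).

Under the source law, let $m_i=f(U_{i-1})$. Stability gives $\|\mathbf m\|\le a_0(\|\mathbf m\|+\|\mathbf Z\|)+b_0\sqrt n$. On the event $\|\mathbf Z\|^2\le2n$, we therefore have $\|\mathbf m\|\le B\sqrt n/4$, and at most $n/16$ indices have $|m_i|>B$. At least $n/4$ summands then have conditional mean at least $\eta/2$, so the conditional means total at least $2s$. The Azuma–Hoeffding and Chebyshev inequalities give
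$$\mathbb P[\mathbf U\notin\mathcal A]\le e^{-T}+\mathbb P[\|\mathbf Z\|^2>2n]\le3/n.$$
This proves (6).

Choose $r$ with $\mathbb P[\|\mathbf Z\|^2\ge r]=\epsilon+4/n$. For any $(n,M,d,\epsilon)$ code, with probability at least $1/n$ the source is covered, lies in $\mathcal A$, and has $\|\mathbf Z\|^2\ge r$. By (3) and (6),
$$\frac1n\le Mn(2\pi ed)^{n/2}e^{-T}(2\pi)^{-n/2}e^{-r/2}.$$
Hence $\log M\ge\frac n2\log\frac1d+\frac{r-n}{2}+T-2\log n$. Finally, $r=n+\sqrt{2n}\,Q^{-1}(\epsilon)+O(1)$ by the Berry–Esseen theorem. ∎

*Proof of Theorem 1 and of the lower bound in (4).* Take $\Delta=\eta^2/256$. By Theorem 3(a), $\eta(d)>0$ for small $d$, and hence for all $d$ by monotonicity. The quantitative bounds follow from Theorem 3. The factor $1/256$ is absorbed by an arbitrarily small change of the constant in the exponent. ∎

## V. Achievability

The next theorem turns an approximate deconvolution at a slightly larger noise level into a code.

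**Theorem 6 (Achievability).** *Fix $\rho,\epsilon\in(0,1)$. There are $C$ and $n_0$, depending only on $\rho$ and $\epsilon$, with the following property. Let $n\ge n_0$, $d\le1/2$, $s=(1+\rho)d$ and $\log n\le T\le n/100$. If a probability density $q$ satisfies*
$$\mathbb P\Big[\log\frac{p(\mathbf U)}{(q*\gamma_s)(\mathbf U)}>T\Big]\le\frac2n,$$
*then $\Gamma(n,d,\epsilon)\le CT/n$.*

*Proof.* We draw codewords from $P_{\mathbf Y}=q*\gamma_{\rho d}$ and bound the probability of a distortion ball.

*Step 1: restriction to a shell.* Let $\mathcal S=\{\mathbf x:|\|\mathbf x\|^2/s-n|\le\sqrt{32nT}\}$. By the chi-square tail bound, $\gamma_s$ gives mass at most $2e^{-4T}$ to $\mathcal S^c$. Write $q*\gamma_s=\pi_0+\pi_1$, where $\pi_1=q*(\gamma_s1_{\mathcal S})$. Then $\mathbb E[\pi_0(\mathbf U)/p(\mathbf U)]\le2e^{-4T}$. By Markov's inequality, this ratio exceeds $e^{-T}/2$ with probability at most $1/n$. So with probability at least $1-3/n$,
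$$\pi_1(\mathbf U)\ge\tfrac12e^{-T}p(\mathbf U).\tag{7}$$

*Step 2: a Gaussian ball estimate.* We claim that for $\mathbf x\in\mathcal S$,
$$\int_{\|\mathbf w\|^2\le nd}\gamma_{\rho d}(\mathbf x-\mathbf w)\,d\mathbf w\ge(2\pi ed)^{n/2}e^{-CT}\gamma_s(\mathbf x).\tag{8}$$
The product $\gamma_{\rho d}(\mathbf x-\mathbf w)\gamma_d(\mathbf w)$ equals $\gamma_s(\mathbf x)$ times the density of $\mathbf W\sim\mathcal N\big(\frac{\mathbf x}{1+\rho},\frac{\rho d}{1+\rho}\mathsf I\big)$. If $n-2\le\|\mathbf w\|^2/d\le n$, then $1/\gamma_d(\mathbf w)\ge(2\pi ed)^{n/2}/e$. It suffices to show that $\mathbf W$ lies in this thin shell with probability at least $e^{-CT}$.

In distribution,
$$(1+\rho)\|\mathbf W\|^2/d=(\|\mathbf x\|/\sqrt s+\sqrt\rho\,G)^2+\rho\chi,$$
where $\chi\sim\chi^2_{n-1}$ is independent of $G$. With probability at least $1/2$ we have $|\chi-n|\le3\sqrt n$, and then $h=(1+\rho)n-\rho\chi=n+O(\sqrt n)$. The shell event holds whenever $\|\mathbf x\|/\sqrt s+\sqrt\rho\,G\in[\sqrt{h-2},\sqrt h]$. This interval has length at least $1/\sqrt h$ and lies within $O(\sqrt T)$ of $\|\mathbf x\|/\sqrt s$. Since $T\ge\log n$, its probability is at least $e^{-CT}$. This proves (8).

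*Step 3: random coding.* Convolving (8) with $q$ gives $P_{\mathbf Y}(\mathcal B(\mathbf u,d))\ge(2\pi ed)^{n/2}e^{-CT}\pi_1(\mathbf u)$. By (3) and (7), with probability at least $1-3/n$,
$$\log\frac1{P_{\mathbf Y}(\mathcal B(\mathbf U,d))}\le\frac n2\log\frac1d+\frac{\|\mathbf Z\|^2-n}{2}+C'T.$$
Choose $r$ with $\mathbb P[\|\mathbf Z\|^2>r]=\epsilon-4/n$, and let
$$M=\big\lceil d^{-n/2}e^{(r-n)/2+C'T}\log n\big\rceil.$$
With $M$ independent codewords, the mean excess-distortion probability is at most $\mathbb E\,e^{-MP_{\mathbf Y}(\mathcal B(\mathbf U,d))}$ [3, Cor. 11]. This is at most $3/n+(\epsilon-4/n)+1/n=\epsilon$. Again $r=n+\sqrt{2n}\,Q^{-1}(\epsilon)+O(1)$. For $d\le1/2$ and large $n$, rounding up at most doubles $M$. ∎

*Proof of the upper bound in (4).* In case (a), $|f'(\zeta)|\le Ce^{\tau|\mathrm{Im}\,\zeta|}$ by Appendix A, and Cauchy's estimate gives the same bound for $f''$. Thus (5) holds for small $d$ with
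$$y(d)=(1-4\kappa)\frac{\log(1/d)}{2\tau}.$$
In case (b), (5) holds with $y=(1-4\kappa)\pi/(2c)$, because $f'$ and $f''$ are bounded on that strip. In both cases $4y(d)^2/d=(1-4\kappa)^2\Lambda(d)$.

Apply Theorem 4 at noise level $s=(1+\rho)d$, with $\rho$ in place of $\delta$. Then apply Theorem 6 with $T=ne^{-(4-\rho)y(s)^2/s}+\log n$, which is at most $n/100$ for small $d$ and large $n$. We obtain
$$\Gamma(n,d,\epsilon)\le Ce^{-(1-\rho/4)(1-4\kappa)^2\Lambda(s)}+C\frac{\log n}{n}.$$
Since $\Lambda(s)/\Lambda(d)\to1/(1+\rho)$, taking $\rho$ and $\kappa$ small proves (4). ∎

## VI. Conclusion

Among stable first-order autoregressions with Gaussian innovations, only the affine ones can be compressed at the rate of their innovations for some $d<\sigma^2$. For Lipschitz band-limited nonlinearities, the bandwidth determines the leading exponent of the penalty at low distortion. Several problems remain open.

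- We have not found the rate-distortion function or the dispersion of a nonlinear source at fixed $d$.
- The converse needs no regularity of $f$, but our construction uses the Lipschitz condition. We have not determined the exponent for band-limited $f$ with unbounded derivative.
- For higher-order recursions, the spectrum of $f$ is a multidimensional set. It would be interesting to know which feature of that set replaces $\tau$.

## Appendix A: Classical Theorems

1. *Azuma–Hoeffding* [12, Ch. 2]. If $k$ martingale differences each lie conditionally in an interval of length $2c$, their sum is at least $s>0$ with probability at most $e^{-s^2/(2kc^2)}$.
2. *Chi-square tails* [12, Ch. 2]. For $0<t<n$, $\mathbb P[|\chi_n^2-n|\ge t]\le2e^{-t^2/(8n)}$.
3. *Paley–Wiener–Schwartz* [13, Th. 7.3.1]. A tempered distribution has spectrum in $[-t,t]$ if and only if it is given by an entire function bounded by a polynomial in $|\zeta|$ times $e^{t|\mathrm{Im}\,\zeta|}$. If such a function is bounded by $C$ on $\mathbb R$, it is bounded by $Ce^{t|\mathrm{Im}\,\zeta|}$ everywhere [14, Th. 6.2.4].
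4. *Three lines in $L^1$.* Let $F$ be holomorphic near $\{0\le\mathrm{Im}\,\zeta\le Y\}$, and let $I(y)=\int|F(x+\mathrm jy)|\,dx$ be bounded on $[0,Y]$. Then $I(y)\le I(0)^{1-y/Y}I(Y)^{y/Y}$. This is Hadamard's theorem applied to $\int F(\zeta+x)\varphi(x)\,dx$, for compactly supported $\varphi$ with $|\varphi|\le1$.

## Appendix B: Proof of Theorem 3

### A. Part (a)

A good Gaussian mixture approximation of $p_m$ yields entire approximations of $f,f^2,\dots,f^N$ with a common growth bound. We show that they are nearly multiplicative and then take an $N$th root. The underlying principle, that powers multiply bandwidth, is that of Titchmarsh's convolution theorem.

Put $\ell=\log(1/d)$ and $W=\ell^2/(2t^2d)$. Suppose the claim fails. Then along a sequence $d\to0$ there are $|m|\le B$ and $g\in\mathcal G_d$ with $\|p_m-g\|_1\le e^{-W}$. Fix $\theta\in(0,1)$ with $t/\theta<\tau$, and set
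$$N=\lfloor2\theta W/\ell\rfloor,\qquad Y=\ell/t,\qquad\Xi=2W/Y,\qquad R=\ell\sqrt W.$$
Then
$$\frac{Y^2}{2d}=W,\qquad\frac\Xi N\to\frac t\theta,\qquad N\to\infty,\qquad N=o(W),\qquad(2R)^N=e^{(\theta+o(1))W}.$$

*Step 1: approximating the powers of $f$.* The Hermite polynomials $H_k(u)=\mathbb E(u+\mathrm jG)^k$ satisfy $\mathbb EH_k(x+G)=x^k$ and $|H_k(u)|\le(|u|+\sqrt k)^k$. The mixture $g$ is entire in its first variable, and $|g(x+\mathrm jy,u)|\le e^{y^2/(2d)}g(x,u)$. For $1\le k\le N$, define
$$g_k(\zeta)=\int_{-R}^Rg(\zeta,u)H_k(u)\,du.$$
These functions are entire and real on $\mathbb R$. Since $|H_k|\le(2R)^N$ on $[-R,R]$,
$$\int|g_k(x+\mathrm jy)|\,dx\le(2R)^Ne^{y^2/(2d)}\le e^{2W},\qquad|y|\le Y.\tag{9}$$

Let $\phi(\zeta)=\gamma(\zeta-m)$ and $(X_1,X_2)\sim p_m$. Since $\int p_m(x,u)H_k(u)\,du=\phi(x)f(x)^k$,
$$\|g_k-\phi f^k\|_1\le(2R)^Ne^{-W}+\mathbb E\big[(2|X_2|)^N1\{|X_2|>R\}\big].$$
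By stability, $X_2$ is sub-Gaussian uniformly in $|m|\le B$. The Cauchy–Schwarz inequality bounds the last term by $(C\sqrt N)^Ne^{-R^2/C}\le e^{-W}$. With $\theta'=(1-\theta)/2$, for small $d$ we get
$$\|g_k-\phi f^k\|_1\le e^{-\theta'W}.\tag{10}$$

*Step 2: a common growth bound.* Apply the three-lines inequality to $g_k(\zeta)/(\zeta+\mathrm j)^k$. Stability and (10) give $I(0)\le C^N$, and (9) gives $I(Y)\le e^{2W}$. Thus $I(y)\le C^Ne^{\Xi y}$ for $0\le y\le Y$.

Next use the symmetry $|g_k(\bar\zeta)|=|g_k(\zeta)|$ and the mean value inequality on unit discs. Since $\Xi=O(N)$, we obtain
$$|g_k(\zeta)|\le[C_1(1+|\zeta|)]^Ne^{\Xi|\mathrm{Im}\,\zeta|},\qquad|\mathrm{Im}\,\zeta|\le Y-1,\tag{11}$$
with $C_1$ independent of $d$, $k$ and $\zeta$.

*Step 3: near multiplicativity.* For $1\le k<N$, let $D_k=\phi g_{k+1}-g_1g_k$. On the real line,
$$D_k=\phi\,(g_{k+1}-\phi f^{k+1})-\phi f\,(g_k-\phi f^k)-g_k\,(g_1-\phi f).$$
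Fix $y_0>1$, and apply the three-lines inequality to $D_k(\zeta)/(\zeta+\mathrm j)^{2N+2}$ on $0\le\mathrm{Im}\,\zeta\le2y_0$. By (10) and (11), $I(0)\le C^Ne^{-\theta'W}$, and $I(y)\le C^N$ throughout, where $C$ depends on $y_0$. Hence $I(y)\le C^Ne^{-\theta'W/2}$ for $y\le y_0$.

Since $N=o(W)$ and $y_0$ is arbitrary, symmetry and the mean value inequality show that $\max_k|D_k|\to0$ uniformly on compact subsets of $\mathbb C$. The entire functions $h_k=g_k/\phi$ therefore satisfy
$$\max_{k<N}|h_{k+1}-h_1h_k|\to0\quad\text{locally uniformly}.\tag{12}$$

*Step 4: taking the root.* Consider a point where the maximum in (12) is at most $1$. If $|h_1|\ge2$ there, induction gives $|h_k|\ge(|h_1|-1)^k\ge1$. So in all cases $|h_1|\le2+|h_N|^{1/N}$.

Also $|\phi|^{-1/N}\to1$ locally uniformly. By (11) and Montel's theorem, a subsequence of the functions $h_1$ converges to an entire function $F$ with
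$$|F(\zeta)|\le2+C_1(1+|\zeta|)e^{(t/\theta)|\mathrm{Im}\,\zeta|}.$$
By (10), $h_1\to f$ in $L^1$ on bounded intervals, so $f=F$ a.e. The Paley–Wiener–Schwartz theorem gives $\tau\le t/\theta$, a contradiction. ∎

### B. Part (b)

Let $h=\pi/(2c)$, fix $h'>h$, and set $\xi=2h'/d$. Consider $\psi(x,u)=e^{\mathrm j\xi x}u\,1\{|u|\le1/d\}$. For $g\in\mathcal G_d$,
$$\Big|\int\psi g\Big|\le d^{-1}e^{-d\xi^2/2}=d^{-1}e^{-h'\xi}.$$
On the other hand, $\int\psi p_m=\int\gamma(x-m)f(x)e^{\mathrm j\xi x}dx+O(e^{-1/(Cd^2)})$. Move the line of integration to height $2h$, crossing the simple pole of $f$ at $\mathrm jh$. Uniformly in $|m|\le B$,
$$\int\psi p_m=2\pi\mathrm j\,\frac bc\,\gamma(\mathrm jh-m)e^{-h\xi}+O(e^{-2h\xi}).$$
Since $|\psi|\le1/d$, we get $\eta(d)\ge C^{-1}d\,e^{-2hh'/d}$ for small $d$. Let $h'\downarrow h$. ∎

## Appendix C: Proof of Theorem 4

We apply a deconvolution kernel, of the kind used in statistics [15], to every coordinate of a slightly modified source density. The kernel changes sign, so the main task is to prove that the result is positive in every dimension.

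Set
$$\rho=\delta/7,\quad W=y^2/d,\quad A=d^{-1/2+\kappa},\quad\lambda=d^{-1+\kappa/2},\quad\omega(\zeta)=e^{\lambda|\zeta|^2}.$$
Asymptotic notation refers to $d\to0$ and is uniform in $n$ and in the source vector. We use the relations
$$\log(1/d)=o(W),\qquad\lambda\to\infty,\qquad\lambda d(1+y^2)\to0,\qquad A\sqrt W+A^2=o(\lambda).\tag{13}$$

### A. Sums over intervals

The following is a one-dimensional case of the standard convergence estimate for polymer expansions [16].

**Lemma 1.** *Assign to each nonempty integer interval $I\subseteq[n]$ a real weight with $|v(I)|\le\alpha^{|I|}$, where $\alpha\le1/8$. Let $\mathcal Z=\sum_{S\subseteq[n]}\prod_Iv(I)$, the product being over the maximal intervals of $S$. Then $\mathcal Z>0$ and*
$$\Big|\log\mathcal Z-\sum_{i=1}^nv(\{i\})\Big|\le32n\alpha^2.$$

*Proof.* Let $\mathcal Z_k$ be the sum over $S\subseteq[k]$, with $\mathcal Z_0=\mathcal Z_{-1}=1$. Then
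$$\mathcal Z_k=\mathcal Z_{k-1}+\sum_{l=1}^kv(\{k-l+1,\dots,k\})\,\mathcal Z_{k-l-1}.$$
Put $t_k=\mathcal Z_k/\mathcal Z_{k-1}$. If $|t_i-1|\le4\alpha\le1/2$ for all $i<k$, then $|t_k-1|\le\sum_{l\ge1}(2\alpha)^l\le4\alpha$. By induction this holds for all $k$, so $\mathcal Z>0$. Moreover,
$$|t_k-1-v(\{k\})|\le\alpha|t_{k-1}^{-1}-1|+\sum_{l\ge2}(2\alpha)^l\le16\alpha^2,$$
and $|\log t_k-(t_k-1)|\le16\alpha^2$. Sum over $k$. ∎

### B. The deconvolution kernel

Call $g$ *admissible* if it is holomorphic near $\Sigma$ and $g/\omega^2$ is bounded on $\Sigma$. Part (i) below is the usual contour estimate for the sinc kernel with a Gaussian multiplier; compare [17].

**Lemma 2.** *For small $d$ there is a real even kernel $K$ with $\int K=1$ such that the following hold for all admissible $g$.*

*(i) The kernel $L=K*\gamma_d$ satisfies $\int Lg=g(0)+\int g\,d\mu$, where $\mu$ is a complex measure on $\Sigma$ with*
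$$\int\omega^2d|\mu|\le e^{-(2-5\rho/2)W+o(W)}.$$

*(ii) For real $b=O(\sqrt W)$, we have $e^{db^2/2}\int K(x)e^{bx}g(x)\,dx=\int g\,d\mu_b$, where $\mu_b$ is a complex measure on $\Sigma$. Both $\mu_b(\Sigma)$ and $\int\omega^2d|\mu_b|$ tend to $1$, uniformly in such $b$.*

*Proof.* Let $d'=d/(1+\rho)$ and $\Omega=2y/d$. Before normalization, take
$$K(x)=\frac{e^{-\rho x^2/(2d)}}{\sqrt{1+\rho}}K_0(x),\qquad K_0(x)=\frac1{2\pi}\int_{-\Omega}^{\Omega}e^{\mathrm j\nu x+d'\nu^2/2}\,d\nu.$$
A Gaussian integral gives
$$L(x)=e^{-\rho x^2/(2(1+\rho)d)}\,\frac{\sin(\Omega x/(1+\rho))}{\pi x}.$$
Since $\lambda d\to0$, the Gaussian factors dominate $\omega^2$ and justify the contour shifts below.

(i) Move $\int Lg$ to the line $\mathrm{Im}\,\zeta=-y$ and split the sine into two exponentials. Move the term with positive frequency to $\mathrm{Im}\,\zeta=y$. The pole at $0$ contributes $g(0)$. On the two lines $\zeta=x\pm\mathrm jy$, the remaining density has modulus at most
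$$\frac1{2\pi y}\exp\Big(-\frac{2-\rho/2}{1+\rho}W-\frac{\rho x^2}{2(1+\rho)d}\Big).$$
The bound follows from $(2-\rho/2)/(1+\rho)\ge2-5\rho/2$ and $\lambda y^2=o(W)$.

(ii) For signs $k,l\in\{+1,-1\}$, define the entire functions
$$J_{k,l}(\zeta)=\frac1{2\pi}\int_{k\Omega}^{k\Omega+l\mathrm j\infty}e^{\mathrm j\nu\zeta+d'\nu^2/2}\,d\nu.$$
Cauchy's theorem gives, for either value of the free sign,
$$K_0=J_{-1,l}-J_{1,l},\qquad J_{k,1}-J_{k,-1}=\frac{\mathrm j\,e^{\zeta^2/(2d')}}{\sqrt{2\pi d'}}.\tag{14}$$
If $l\,\mathrm{Re}\,\zeta\ge0$, taking absolute values in the integral gives
$$|J_{k,l}(\zeta)|\le d^{-1/2}e^{-k\Omega\,\mathrm{Im}\,\zeta+d'\Omega^2/2}.\tag{15}$$

In the integral in (ii), use the first identity in (14) with $l=1$ on $x>0$ and $l=-1$ on $x<0$. For each term containing $J_{k,l}$, replace the half-line by the vertical segment between $0$ and $k\mathrm jy$ together with a horizontal half-line at height $ky$. By the second identity in (14), the four vertical contributions add up to
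$$\frac1{\mathrm j\sqrt{2\pi d}}\int_{-\mathrm jy}^{\mathrm jy}e^{(\zeta+db)^2/(2d)}g(\zeta)\,d\zeta.$$
Move this segment to $\mathrm{Re}\,\zeta=-db$. It becomes
$$\int_{-y}^y\gamma_d(t)\,g(-db+\mathrm jt)\,dt,\tag{16}$$
plus two horizontal segments of length $d|b|$. These pieces and the four half-lines define $\mu_b$.

The positive measure in (16) has mass $1-o(1)$. Its integral of $\omega^2$ is at most $e^{2\lambda d^2b^2}(1-4\lambda d)^{-1/2}=1+o(1)$, by (13) and $db^2=O(y^2)$.

On the two short segments, the density has modulus at most $d^{-1/2}e^{db^2/2-W/2}$. On the half-lines, (15) and $-2+\frac2{1+\rho}+\frac\rho2\le-\rho$ bound it by
$$d^{-1/2}\exp\Big(-\rho W-\frac{\rho x^2}{2d}+|bx|+\frac{db^2}2\Big).$$
Using $|bx|\le\rho x^2/(4d)+db^2/\rho$, we see that the horizontal pieces contribute at most $e^{-\rho W+o(W)}$ to $\int\omega^2d|\mu_b|$. This proves (ii).

Finally, divide $K$ and $L$ by $c_0=\int K=\int L=1+\mu(\Sigma)$. This replaces $\mu$ by $(\mu-\mu(\Sigma)\delta_0)/c_0$, where $\delta_0$ is the unit mass at $0$, and $\mu_b$ by $\mu_b/c_0$. All the bounds are preserved. ∎

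### C. A modified source

To control large innovations, we give their density a small exponential tail. Let $\gamma_*$ be the convolution of $\gamma$ with $\frac12e^{-|x|}$, and put
$$\beta=e^{-4W},\qquad\tilde\gamma=(1-\beta)\gamma+\beta\gamma_*,\qquad\tilde p(\mathbf u)=\prod_{i=1}^n\tilde\gamma(u_i-f(u_{i-1})).$$
For real $z$ and complex $w$, we have $\gamma_*(z+w)=\frac12\mathbb E[e^{-|z-G|}e^{-wG-w^2/2}]$. Since $\big||z-G|-|z|\big|\le|G|$, it follows that
$$\gamma_*(z)\ge\frac{e^{-|z|}}C,\qquad\Big|\frac{\gamma_*(z+w)}{\gamma_*(z)}-1\Big|\le C|w|e^{C|w|^2}.\tag{17}$$

Fix $\mathbf u\in\mathbb R^n$ and let $z_i=u_i-f(u_{i-1})$. For $\boldsymbol\zeta\in\Sigma^n$, with $\zeta_0=0$, put
$$w_i=\zeta_i-f(u_{i-1}+\zeta_{i-1})+f(u_{i-1}),\qquad r_i^2=|\zeta_{i-1}|^2+|\zeta_i|^2.$$
Then $\tilde p(\mathbf u+\boldsymbol\zeta)=\prod_i\tilde\gamma(z_i+w_i)$. By (5),
$$|w_i|\le2Ar_i,\qquad|w_i-\zeta_i+f'(u_{i-1})\zeta_{i-1}|\le Ar_i^2.\tag{18}$$

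**Lemma 3.** *There is $\varepsilon=o(1)$ such that each $\tilde\gamma(z_i+w_i)$ is a sum of at most two terms*
$$c\,e^{b'\zeta_{i-1}+b''\zeta_i}\big(1+E_i(\zeta_{i-1},\zeta_i)\big).$$
*Here $b',b''$ are real and $O(\sqrt W)$. The coefficients $c$ are positive and sum to at most $\tilde\gamma(z_i)$. The function $E_i$ is holomorphic, real at real arguments, and satisfies $|E_i|\le\varepsilon e^{\lambda r_i^2/2}$.*

*Proof.* The term $\beta\gamma_*(z_i+w_i)$ has this form with $c=\beta\gamma_*(z_i)$ and $b'=b''=0$. Indeed, (17) and (18) bound its relative error by $CAr_ie^{CA^2r_i^2}\le CA\lambda^{-1/2}e^{\lambda r_i^2/2}$.

Suppose $|z_i|\le5\sqrt W$. Then
$$\gamma(z_i+w_i)=\gamma(z_i)\,e^{-z_i(\zeta_i-f'(u_{i-1})\zeta_{i-1})}e^X,\qquad|X|\le(5A\sqrt W+2A^2)r_i^2.$$
The linear coefficients are $O(\sqrt W)$ because $f$ is Lipschitz on $\mathbb R$. By (13), $|X|\le\varepsilon\lambda r_i^2/2$ for some $\varepsilon=o(1)$. The inequality $e^{\varepsilon t}-1\le\varepsilon e^t$, for $t\ge0$, shows that $(1-\beta)\gamma(z_i+w_i)$ is a second term of the required form.

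Suppose $|z_i|>5\sqrt W$. By (17), for small $d$,
$$|\gamma(z_i+w_i)|\le e^{-z_i^2/4+2|w_i|^2}\le\beta\gamma_*(z_i)\,e^{-W}e^{8A^2r_i^2}.$$
So the Gaussian term can be absorbed into the error of the first term. ∎

Let $F_i(\zeta_{i-1},\zeta_i)=\tilde\gamma(z_i+w_i)/\tilde\gamma(z_i)$. Lemma 3 and the inequality $C\sqrt Wr_i\le\lambda r_i^2/2+C^2W/(2\lambda)$ give
$$F_i(0,0)=1,\qquad|F_i|\le e^{o(W)}\omega(\zeta_{i-1})\omega(\zeta_i).\tag{19}$$

### D. Completion of the proof

Define
$$q(\mathbf u)=\int_{\mathbb R^n}\tilde p(\mathbf u+\mathbf x)\prod_{i=1}^nK(x_i)\,d\mathbf x.$$
Then $\int q=1$, and $q*\gamma_d$ is given by the same formula with $L$ in place of $K$. Below we apply Lemma 2 one coordinate at a time. This is legitimate because each variable occurs in at most two of the factors $1+E_i$ or $F_i$, so the integrands are admissible and all integrals converge absolutely.

*Positivity.* By Lemma 3, $\tilde p(\mathbf u+\boldsymbol\zeta)$ is a finite positive combination of functions $e^{\sum_ib_i\zeta_i}\prod_i(1+E_i)$ with real $b_i=O(\sqrt W)$. The mass $\mu_{b_i}(\Sigma)$ is real and close to $1$. Put $\bar\mu_i=\mu_{b_i}/\mu_{b_i}(\Sigma)$. By Lemma 2(ii), each such function contributes to $q(\mathbf u)$ a positive multiple of
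$$\sum_{S\subseteq[n]}\int\prod_{i\in S}E_i\ d\bar\mu_1\cdots d\bar\mu_n.\tag{20}$$

Distinct maximal intervals of $S$ involve disjoint sets of variables, so each integral factors into weights $v(I)=\int\prod_{i\in I}E_i\,d\bar\mu_1\cdots d\bar\mu_n$. These weights are real, since they equal integrals of real functions against real kernels. They satisfy
$$|v(I)|\le\varepsilon^{|I|}2^{|I|+1}\le(4\varepsilon)^{|I|}.$$
By Lemma 1, (20) is positive for small $d$, for every $n$ and $\mathbf u$. Hence $q$ is a probability density.

*The likelihood ratio.* By Lemma 2(i),
$$\frac{(q*\gamma_d)(\mathbf u)}{\tilde p(\mathbf u)}=\int\prod_{i=1}^nF_i\ \prod_{i=1}^n(\delta_0+\mu)(d\zeta_i).$$
Expand according to the set $S$ of coordinates at which $\mu$ is chosen. Since $F_i(0,0)=1$, each term factors over the maximal intervals of $S$, again with real weights. An interval $I$ involves $|I|$ copies of $\mu$ and at most $|I|+1$ factors $F_i$. By (19), for small $d$ its weight is at most $\alpha^{|I|}$ in modulus, where
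$$\alpha=e^{-(2-3\rho)W}.$$
Lemma 1 and $\tilde p\ge(1-\beta)^np$ now give
$$\log\frac{p(\mathbf u)}{(q*\gamma_d)(\mathbf u)}\le2n\beta+32n\alpha^2-\sum_{i=1}^nv_i(\mathbf u).\tag{21}$$
Here $|v_i|\le\alpha$ and
$$v_i(\mathbf u)=\int L(x)\frac{\tilde\gamma(z_i+x)\,\tilde\gamma(u_{i+1}-f(u_i+x))}{\tilde\gamma(z_i)\,\tilde\gamma(z_{i+1})}\,dx-1,$$
where for $i=n$ the factors involving index $n+1$ are omitted.

The terms $v_i$ nearly cancel, which is why the penalty has order $\alpha^2$ rather than $\alpha$. If the innovations had density $\tilde\gamma$, the conditional mean of $v_i$ given $U_1,\dots,U_{i-1}$ would be $\int L-1=0$. Replacing two such innovations by Gaussian ones changes their joint density by at most $4\beta$ in $L^1$. For the actual source, the conditional mean is therefore at most $4\alpha\beta$ in modulus.

Each $v_i$ depends only on $U_{i-1},U_i,U_{i+1}$. Apply the Azuma–Hoeffding inequality separately to the even and the odd indices. With probability at least $1-2/n$,
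$$-\sum_{i=1}^nv_i(\mathbf U)\le4n\alpha\beta+2\alpha\sqrt{2n\log n}\le4n\alpha\beta+2n\alpha^2+\log n.$$
Since $\beta\le\alpha^2$, the right side of (21) is then at most $40n\alpha^2+\log n$. Finally, $40\alpha^2=40e^{-(4-6\rho)W}\le e^{-(4-\delta)W}$ for small $d$. ∎

## References

[1] P. Tian and V. Kostina, "The dispersion of the Gauss–Markov source," *IEEE Trans. Inf. Theory*, vol. 65, 2019; arXiv:1804.09418.

[2] R. M. Gray, "Information rates of autoregressive processes," *IEEE Trans. Inf. Theory*, vol. 16, 1970.

[3] V. Kostina and S. Verdú, "Fixed-length lossy compression in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[4] A. Ingber and Y. Kochman, "The dispersion of lossy source coding," in *Proc. Data Compression Conf.*, 2011.

[5] P. Tian and V. Kostina, "Nonstationary Gauss–Markov processes: Parameter estimation and dispersion," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

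[6] E. Taşçı and V. Kostina, "Dispersion of Gaussian sources with memory," arXiv:2602.09176, 2026.

[7] R. M. Gray, "Rate distortion functions for finite-state finite-alphabet Markov sources," *IEEE Trans. Inf. Theory*, vol. 17, 1971.

[8] A. M. Gerrish and P. M. Schultheiss, "Information rates of non-Gaussian processes," *IEEE Trans. Inf. Theory*, vol. 10, 1964.

[9] T. Linder and R. Zamir, "On the asymptotic tightness of the Shannon lower bound," *IEEE Trans. Inf. Theory*, vol. 40, 1994.

[10] T. Koch, "The Shannon lower bound is asymptotically tight," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[11] V. Kostina, "Data compression with low distortion and finite blocklength," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[12] M. J. Wainwright, *High-Dimensional Statistics*. Cambridge Univ. Press, 2019.

[13] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

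[14] R. P. Boas, *Entire Functions*. Academic Press, 1954.

[15] L. A. Stefanski and R. J. Carroll, "Deconvoluting kernel density estimators," *Statistics*, vol. 21, 1990.

[16] R. Kotecký and D. Preiss, "Cluster expansion for abstract polymer models," *Commun. Math. Phys.*, vol. 103, 1986.

[17] G. Schmeisser and F. Stenger, "Sinc approximation with a Gaussian multiplier," *Sampl. Theory Signal Image Process.*, vol. 6, 2007.
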